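# Non-Stationary RL without Communication: A Characterization of Learnability and Rate-Optimal Dynamic Regret for Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that learn simultaneously in an unknown and possibly drifting environment. Each agent sees only its own noisy observations, and no messages are exchanged. We show that what the agents can learn is governed by a one-shot quantity, the *decentralized decision-estimation coefficient*. For every bounded objective and finite model class, it bounds the dynamic regret from above. If the observations are conditionally independent, it also gives a lower bound. The two bounds determine the time needed to reach average loss $\varepsilon$ up to a factor polynomial in $N$, $1/\varepsilon$ and the logarithm of the class size. We then bound the coefficient for cooperative problems. In every episodic Markov team, agents who see neither each other's actions nor each other's rewards can track the team-optimal policy with dynamic regret $\widetilde O(\sqrt T+\Delta^{1/3}T^{2/3})$, where $\Delta$ is the variation budget. These exponents are optimal even for a central controller. No smoothness assumption is needed. The results are statistical, and the algorithm is not computationally efficient.

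## 1. Introduction

A learning agent that shares its environment with other learners faces a non-stationary problem. Mao et al. (2020) made this view quantitative. For an MDP with variation budget $\Delta$, they showed that the optimal dynamic regret scales as $\Delta^{1/3}T^{2/3}$. They then treated one member of a team as a single agent whose MDP drifts because its partner changes policy. If the partner changes slowly and the team is $(\lambda,\mu)$-smooth, the team earns a fraction $\lambda/(1+\mu)$ of its optimal value.

We ask what can be achieved when *all* the agents learn. Two obstacles stand in the way.

- **Circularity.** An agent's regret is small if the others change little, but the others change because they are learning too. Each agent's private noise becomes drift for everyone else.
- **Coordination.** Small individual regret does not give team-optimality. Leaving a poor equilibrium requires a joint move, and agents with slightly different data may disagree about when to make it.

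We resolve the first obstacle by measuring the drift caused by other learners in bits. Each agent acts on a compressed record of its data, and this record is almost a deterministic function of the true model. The unpredictable part of all records together is at most half of what an agent has to learn, so the circular bound closes. We resolve the second by showing that miscoordination can be repaired unless it surprises some agent, in which case that agent gains information.

| Objective | Work | Guarantee | Comment |
|---|---|---|---|
| Reward, equilibria | Foster et al. (2021, 2023) | upper and lower bounds | central controller |
| Any bounded loss | **Theorems 1–3** | upper and lower bounds | no communication |
| Team value | Mao et al. (2020) | fraction $\lambda/(1+\mu)$ | one agent controlled; smooth team |
| Team value | Kao et al. (2022) | $\sqrt T$ | follower sees leader's action |
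| Team value | **Theorem 4** | $\sqrt T+\Delta^{1/3}T^{2/3}$ | private actions and rewards |

*Table 1. Problem-size and logarithmic factors are omitted.*

**Main Contributions.**

1. We define a complexity measure for learning without communication. One algorithm has dynamic regret controlled by this measure for every objective (Theorem 1).
2. We prove a converse (Theorem 2), which yields a characterization of decentralized learnability (Theorem 3). Foster et al. (2023) developed the centralized multi-agent theory and left the decentralized case for future work.
3. We obtain team-optimal dynamic regret with optimal exponents in Markov teams and, more generally, in bilinear teams (Theorem 4). For linear teams the bound is polynomial in the number of agents and the dimension.

The agents know their indices and the model class, and they run a common algorithm. They share a random seed, which can be removed for stationary finite classes (Proposition 1). The rates under drift use $\Delta$ for tuning.

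**Related Works.** For a single agent, Wei and Luo (2021) removed the need to know $\Delta$, and Chen and Luo (2022) matched the lower bound of Mao et al. in the horizon. Jiang et al. (2023) track equilibria of drifting games. Nash regret in Markov $\alpha$-potential games is studied by Etesami (2026). An equilibrium of a team can be far from optimal, so these results do not give team-optimality.

Yongacoglu et al. (2022) reach team-optimality asymptotically. Chang et al. (2022) give gap-dependent bounds for cooperative bandits with private actions and rewards. Kiremitci et al. (2026) select optimal equilibria using one-bit broadcasts. We know of no earlier worst-case $\sqrt T$ bound for Markov teams in which both actions and rewards are private.

We use several known ideas. The trade-off between loss and information comes from Russo and Van Roy (2016) and Foster et al. (2021), and our lower bound extends the latter's reference-model argument. Choosing a map from private information to actions in public follows Nayyar et al. (2013). Learning about a game through other players' choices goes back to Jordan (1991). We also use halving (Littlestone 1988), randomized rounding for replicability (Impagliazzo et al. 2022), and optimistic elimination (Jiang et al. 2017, Du et al. 2021). Our repair lemma limits contagion among types in the spirit of Kajii and Morris (1997).

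**Outline.** Section 2 gives the model and defines the coefficient. Sections 3 and 4 present the algorithm and its guarantees, and Section 5 gives the converse. Sections 6 and 7 treat teams and general-sum games. Section 8 concludes. Complete proofs are in the appendices.

## 2. Preliminaries

**Model:** There are $N$ agents and $M$ episodes. Agent $i$ has a decision set $\Pi_i$, and $\Pi=\prod_i\Pi_i$. Observations lie in a finite alphabet $\mathcal Z$ of size $n$. A *model* $\theta$ consists of a loss $\ell^\theta:\Pi\to[0,1]$ and, for each $i$ and $\pi\in\Pi$, a distribution $p_i^\theta(\pi)$ on $\mathcal Z$.

In episode $m$ the environment selects a model $G^m$. It may depend on the past, but not on the part of the seed that is still unused. Agent $i$ chooses $\pi_i^m$ from its own earlier observations and the seed. It then observes $z_i^m$, whose conditional law is $p_i^{G^m}(\pi^m)$. The loss need not be observed. The observations of different agents may be correlated arbitrarily, except in Section 5.

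**Dynamic Regret:** We write $\mathcal R(M)=\mathbb E\sum_{m=1}^M\ell^{G^m}(\pi^m)$. In a team, the loss is the gap to the optimal value of the current episode.

**Variation:** Let $\Theta$ be a known finite class of models. A model $G$ is *$\varepsilon$-close* to $\theta$ if, for all $i$ and $\pi$,
$$|\ell^G(\pi)-\ell^\theta(\pi)|\le\varepsilon,\qquad \mathrm{KL}\big(p_i^G(\pi)\,\|\,p_i^\theta(\pi)\big)\le\varepsilon^2 .$$
The environment is *$(L,\varepsilon)$-trackable* if each $G^m$ is $\varepsilon$-close to some $\theta^m\in\Theta$, determined by $G^m$ and the past, and the sequence $\theta^{1:M}$ has at most $L$ constant segments.

**The Coefficient:** An *information structure* is a finitely supported random tuple $(\theta,v_1,\dots,v_N)$ with $\theta\in\Theta$. We call $v_i$ the *type* of agent $i$ and a realization of the tuple a *world*. A *table* $\sigma$ assigns a decision $\sigma_i(v_i)\in\Pi_i$ to every type of every agent. Write $\sigma(v)$ for the resulting joint decision, and define the random variables
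$$\ell(\sigma)=\ell^\theta(\sigma(v)),\qquad u_i(\sigma)=\sqrt{p_i^\theta(\sigma(v))}\in\mathbb R^n .$$
Square roots are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** Let $\mathrm{Info}(\sigma)=\sum_{i}\mathbb E\big\|u_i(\sigma)-\mathbb E[u_i(\sigma)\mid v_i]\big\|^2$. The *decentralized decision-estimation coefficient* is
$$\mathsf{dec}_\gamma(\Theta)=\sup_{\text{information structures}}\ \inf_{\sigma}\ \big\{\mathbb E\,\ell(\sigma)-\gamma\,\mathrm{Info}(\sigma)\big\}.$$

The coefficient is small when, whatever the agents privately know, some table either has small loss or surprises some agent. It is nonnegative and nonincreasing in $\gamma$. For $N=1$ it is a Bayesian form of the coefficient of Foster et al. (2021).

Throughout, $\widetilde O$ hides polylogarithmic factors in the problem parameters. The dependence on $\log|\Theta|$ is shown explicitly.

## 3. Algorithm: MedianAlarm

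Set
$$k=\log(8nNM),\qquad \beta=e^{-k},\qquad K=(24Nk)^2 .$$

Each agent keeps a private string of *labels*, one per episode, and this string is its type. A label is either $0$ or an *alarm* $(z,\pm)$ with $z\in\mathcal Z$. For $x\in\mathbb R^n$ and $U\in[0,1]^n$, let $\Lambda(x,U)=(z,\operatorname{sign}x_z)$ for the first $z$ with $x_z^2>KU_z$. If there is no such $z$, let $\Lambda(x,U)=0$.

A world in episode $m$ is a tuple $\omega=(\theta^{1:M},v_1,\dots,v_N)$, where $\theta^{1:M}\in\Theta^M$ and each $v_i$ is any string of $m-1$ labels. All agents maintain the same *public* distribution $w_m$ on worlds. Agent $i$ also maintains a *private* distribution $w_{i,m}$.

Initially, all these distributions give a sequence with $L$ segments a weight proportional to $(2M|\Theta|)^{-L}$. There are at most $(M|\Theta|)^L$ such sequences, so the normalizing sum is at most $1$.

For a table $\sigma$, let $p_i^\omega=p_i^{\theta^m}(\sigma(v))$ and $u_i^\omega=\sqrt{p_i^\omega}$. Let the *forecast* $f_i^\omega$ be the coordinatewise lower median of $u_i$ under $w_m$, conditioned on agent $i$ having the string $v_i$. It depends on $\omega$ only through $v_i$.

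**Lemma 1.** There is a finitely supported distribution $Q_m$ on tables such that, for every world $\omega$,
$$\mathbb E_{\sigma\sim Q_m}\Big[\ell^{\theta^m}(\sigma(v))-\gamma\sum_i\|u_i^\omega-f_i^\omega\|^2\Big]\le\mathsf{dec}_\gamma(\Theta)+\frac1M. \tag{1}$$

**Algorithm 1 (MedianAlarm, agent $i$, episode $m$).**

1. Select $Q_m$ by a fixed rule from $w_m$. Using the seed, draw $\sigma\sim Q_m$ and independent uniform vectors $U_1,\dots,U_N\in[0,1]^n$.
2. Play $\sigma_i(v_i)$, where $v_i$ is the agent's actual string. Let $f_i$ be the forecast of that string, and let $\tilde p_i=\sum_\omega w_{i,m}(\omega)p_i^\omega$.
3. Append $\Lambda(\sqrt{\tilde p_i}-f_i,\,U_i)$ to the string.
4. Observe $z_i^m$, and multiply each private weight by $p_i^\omega(z_i^m)/\tilde p_i(z_i^m)$.
5. Under both the public and the private weights, split each world by appending one label per agent, independently across agents. For agent $j$, the label $\Lambda(u_j^\omega-f_j^\omega,U_j)$ has probability $1-2n\beta$, and each of the other $2n$ labels has probability $\beta$.

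The public weights and the table depend only on the seed, so all agents compute the same ones. Private data affect play only through the labels. An alarm is raised at a rate proportional to the squared distance between the private prediction and the forecast.

## 4. Analysis

**Theorem 1.** For every $\gamma>0$ and every $(L,\varepsilon)$-trackable environment, MedianAlarm satisfies
$$\mathcal R(M)\le M\big(\mathsf{dec}_\gamma(\Theta)+\varepsilon\big)+1+32\gamma NK\big(L\log(2M|\Theta|)+1+M\varepsilon^2\big),$$
where $NK=\widetilde O(N^3)$. The algorithm does not use $L$ or $\varepsilon$.

Only the environment's own changes appear in this bound. The agents may change their decisions in every episode. The main step is the following lemma.

**Lemma 2.** Let $u_i^m=\sqrt{p_i^{\theta^m}(\pi^m)}$, and let $f_i^m$ be the forecast of agent $i$'s actual string. Then
$$\mathbb E\sum_{m}\|u_i^m-f_i^m\|^2\le 32K\big(L\log(2M|\Theta|)+1+M\varepsilon^2\big)\qquad\text{for every }i.$$

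To see why, let $W$ be the description length of the true world. It covers the model sequence and the *exceptions*, which are the labels that differ from those the true model would produce. Each alarm nearly halves the weight of the worlds consistent with the agent's string, so each agent raises $O(W)$ alarms. Its private predictions have total squared error $O(W)$. Together these facts allow only $O(W/\sqrt K)$ exceptions per agent. For our choice of $K$, describing all exceptions costs at most half of $W$.

The next corollary converts Theorem 1 to variation budgets. Let $\mathcal G$ be a class with a pseudometric $\mathrm{dist}$ such that models at distance at most $\varepsilon$ are $\varepsilon$-close. Say that $\mathcal G$ has *dimension* $D\ge1$ if, for every $\varepsilon\le1$, it contains an $\varepsilon$-net of size at most $(2/\varepsilon)^D$.

**Corollary 1.** Suppose that $\mathsf{dec}_\gamma(\Theta)=\widetilde O(c/\gamma)$ for all finite $\Theta\subseteq\mathcal G$ and $\gamma\ge3$, where $c\ge1$. If $G^m\in\mathcal G$ and $\sum_m\mathrm{dist}(G^m,G^{m+1})\le\Delta$, then MedianAlarm tuned with $\Delta$ has
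$$\mathcal R(M)=\widetilde O\Big(\sqrt{cN^3}\,\big(\sqrt{DM}+(D\Delta)^{1/3}M^{2/3}\big)\Big).$$
If instead $G^{1:M}$ has at most $L$ segments, tuning with $L$ gives $\widetilde O(\sqrt{cN^3DLM})$.

**Proposition 1 (No shared randomness).** Suppose the environment is a fixed $\theta\in\Theta$, and each $\theta$ determines the joint law of the observations. For every $\gamma\ge1$, some fixed value of the seed gives, for all $\theta\in\Theta$,
$$\mathcal R(M)\le 2M\,\mathsf{dec}_\gamma(\Theta)+\widetilde O\big(\gamma N^3\log(2|\Theta|)\big).$$

## 5. Lower Bounds

In this section the environment is a fixed $\theta\in\Theta$, and the observations are independent across agents given the past and the joint decision. Algorithms may use shared and private randomness.

**Theorem 2.** If some algorithm has $\mathcal R(M)\le R$ for every $\theta\in\Theta$, then $\mathsf{dec}_{12M}(\Theta)\le 4R/M$.

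Definition 1 ranges over all information structures, including those that no algorithm would generate. Theorem 2 shows that this is not too pessimistic. In the proof, each type runs the algorithm on observations drawn from its own prediction. Either the simulation is faithful and produces a table with small loss, or it produces an informative table.

Let $M^\star(\varepsilon)$ be the least $M$ for which some algorithm has $\mathcal R(M)\le\varepsilon M$ for all $\theta\in\Theta$. Let $\gamma^\star(\varepsilon)=\inf\{\gamma\ge1:\mathsf{dec}_\gamma(\Theta)\le\varepsilon\}$. Theorem 2, together with Theorem 1 for $(1,0)$-trackable environments, gives the characterization.

**Theorem 3.** For every finite class and every $\varepsilon\in(0,1)$,
$$\frac{\gamma^\star(4\varepsilon)}{12}\ \le\ M^\star(\varepsilon)\ \le\ \gamma^\star(\varepsilon/2)\cdot\widetilde O\Big(\frac{N^3\log(2|\Theta|)}{\varepsilon}\Big).$$

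A gap of order $\log|\Theta|$ is already present in the single-agent theory of Foster et al. (2021).

**Remark 1 (Types matter).** Suppose agent 1 observes a bit $\theta$, while agent 2 observes nothing and must guess it. A central controller has regret at most $1$. Taking $\theta$ uniform, $v_1=\theta$ and $v_2$ constant shows that $\mathsf{dec}_\gamma\ge1/2$ for all $\gamma$.

**Remark 2 (Independence matters).** Suppose the observations are fair bits with $z_1\oplus z_2=\theta$, and the loss is $\mathbb 1[\pi_1\oplus\pi_2\ne\theta]$. Playing the last observation gives regret at most $1$, but $\mathsf{dec}_\gamma\ge1/2$. Theorem 2 therefore fails under arbitrary correlation.

## 6. Application to Multi-Agent RL

### 6.1 Problem Setup

An episodic *Markov team* has $S$ states, $A$ actions per agent, $H$ steps per episode and a fixed initial state. Let $T=MH$. In episode $m$, the kernel $P_h^m$ and the mean reward $r_h^m$ depend on the state and the joint action. Each agent sees the state, its own action, and its own reward in $[0,1]$, whose mean is $r_h^m$. A decision is a deterministic Markov policy. The variation budget is that of Mao et al.:
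$$\sum_{m<M}\sum_h\Big(\max_{s,a}|r_h^m-r_h^{m+1}|+\max_{s,a}\|P_h^m-P_h^{m+1}\|_1\Big)\le\Delta .$$

If all agents received the same *realized* reward, each could simulate one central algorithm. Here only the means agree, and the simulations would diverge.

We work in a more general setting. In a *team*, $\Pi$ is finite, and each agent observes a vector $y_i\in[0,1]^J$ with a common mean $\mu^\theta(\pi)$. The coordinate $\mu_0^\theta(\pi)$ is the value $V^\theta(\pi)$. The loss is $V^{\theta,\star}-V^\theta(\pi)$, where $V^{\theta,\star}=V^\theta(\pi^\theta)$ and $\pi^\theta$ is optimal.

To obtain a finite alphabet, the agent records a uniformly random index $j$ and a bit with mean $(1+2y_{i,j})/4$. We use $\mathrm{dist}(\theta,\theta')=2\max_\pi\|\mu^\theta(\pi)-\mu^{\theta'}(\pi)\|_\infty$.

**Definition 2.** (Adapted from Du et al. 2021.) A class of teams is *bilinear of rank $d$* if there are known tests $b_{\theta'}(\pi,\mu)$, each $1$-Lipschitz in $\mu$ for the $\ell_1$ norm, such that
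$$b_{\theta'}(\pi^{\theta'},\mu)=V^{\theta',\star}-\mu_0,\qquad b_{\theta'}(\pi,\mu^\theta(\pi))=\langle X^\theta(\pi),Y^\theta(\theta')\rangle .$$
Here $X^\theta,Y^\theta\in\mathbb R^d$, $\|X^\theta\|\le1$, $\|Y^\theta\|\le B$ for some $B\ge1$, and $Y^\theta(\theta)=0$.

Markov teams are bilinear with $d=HSA^N$ and $J=HS+1$ (Appendix C.4). Linear teams, with $V^\theta(\pi)=\langle\theta,\phi(\pi)\rangle$ for known bounded features and bounded $\theta$, are bilinear with $J=1$. For them we take $b_{\theta'}(\pi,\mu)=\langle\theta',\phi(\pi)\rangle-\mu_0$.

### 6.2 Tracking the Team Optimum

**Theorem 4.** Every finite bilinear class of teams has $\mathsf{dec}_\gamma=\widetilde O(d^4J^5/\gamma)$ for $\gamma\ge3$, whatever the number of agents. In particular, in every non-stationary Markov team, MedianAlarm tuned with $\Delta$ achieves
$$\mathbb E\sum_{m=1}^M\big(V_1^{m,\star}(s_1)-V_1^{m,\pi^m}(s_1)\big)\le \mathrm{poly}(S,A^N,H,N)\cdot\widetilde O\big(\sqrt T+\Delta^{1/3}T^{2/3}\big),$$
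where $V_1^{m,\star}$ is the team-optimal expected return in episode $m$.

The lower bound of Mao et al. (2020, Theorem 5) is $\Omega\big((SA^N\Delta)^{1/3}(HT)^{2/3}\big)$ for a central controller with $A^N$ actions. Thus the exponents of $\Delta$ and $T$ are optimal, and some power of $A^N$ is necessary in tabular teams.

For linear teams, Corollary 1 gives $\widetilde O\big(N^{3/2}d^2(\sqrt{dM}+(d\Delta)^{1/3}M^{2/3})\big)$. This is polynomial in $N$ when, for example, the reward is a sum of pairwise terms.

The proof passes through a central procedure that asks precise questions only about good decisions. A *$(q,\rho)$-solver for accuracy $\lambda$*, with $\rho,\lambda\in(0,1]$, is a deterministic procedure that makes at most $q$ adaptive queries and then outputs a decision. A query is a pair $(\pi,g)$ with level $g\in\{1,\frac12,\frac14,\dots\}$ and $g\ge\lambda$. An answer is *valid* for $\theta$ if it is within $\rho g$ of $\mu^\theta(\pi)$ in every coordinate. Whenever all earlier answers are valid for $\theta\in\Theta$, we require that the next query has $\ell^\theta(\pi)\le g$ and that the output has loss at most $\lambda$.

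**Lemma 3.** A finite bilinear class has $(q,\rho)$-solvers for all accuracies $\lambda\ge1/\gamma$, with $q=\widetilde O(d)$ and $\rho^{-2}=\widetilde O(dJ^2)$.

**Proposition 2.** Let $\gamma\ge3$. If a finite class of teams has $(q,\rho)$-solvers for all accuracies $\lambda\ge1/\gamma$, then
$$\mathsf{dec}_\gamma=O\Big(\frac{q^3J^3\log^3\gamma}{\rho^2\gamma}\Big).$$

**Remark 3 (Uncontrolled partners).** Suppose further agents play Markov policies chosen from the past, with $O(T^\nu)$ switches in total, in an otherwise fixed team. The controlled agents then face a Markov team with $O(T^\nu)$ segments. By Corollary 1, they can track their best *joint* response with regret $\widetilde O(T^{(1+\nu)/2})$.

## 7. Application to General-Sum Games

The same theorem handles conflicting objectives. Consider an $N$-player normal-form game with $A$ actions per player and rewards in $[0,1]$. A decision is a mixed strategy. After receiving reward $R$, a player records its own action and a bit with mean $(1+2R)/4$. The loss is the Nash gap, that is, the largest gain from a unilateral deviation. The distance between two games is twice the largest difference in mean rewards.

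**Proposition 3.** Every finite class of games has $\mathsf{dec}_\gamma\le NA/\gamma$. Hence, in a class of dimension $D$, the expected sum of Nash gaps can be made $\widetilde O\big(N^2\sqrt A\,(\sqrt{DM}+(D\Delta)^{1/3}M^{2/3})\big)$.

For comparison, Jiang et al. (2023) obtain $\Delta^{1/4}M^{3/4}$ in zero-sum games and $\Delta^{1/5}M^{4/5}$ in potential games. Proposition 3 concerns a sum over a fixed horizon. It makes no claim about the anytime last-iterate criterion of Fiegel et al. (2025).

## 8. Concluding Remarks

The drift that learners cause for one another can be limited to roughly the description length of the environment. This reduces learning without communication to a one-shot problem with private types. For teams, it gives exact optimality at the single-agent exponents.

Several questions remain open. MedianAlarm enumerates exponentially many worlds, and we do not know an efficient or model-free version, even for tabular teams. The polynomial factors in Theorem 4 are not optimized, and Theorem 3 leaves a gap in $1/\varepsilon$. We also do not know whether a team can attain the optimal rate without knowing $\Delta$.

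## Appendix A. Proofs for Sections 3 and 4

### A.1 Proof of Lemma 1

Let $F(\sigma)$ be the vector, indexed by worlds, of the bracketed quantities in (1). Any distribution $w$ on worlds defines an information structure $(\theta^m,v_1,\dots,v_N)$. The forecast $f_i$ is a function of $v_i$, and conditional expectation minimizes mean squared error. Hence $\inf_\sigma\langle w,F(\sigma)\rangle\le\mathsf{dec}_\gamma$.

The closed convex hull of the bounded set $\{F(\sigma)\}$ is compact. By the minimax theorem, it contains a vector with all coordinates at most $\mathsf{dec}_\gamma$. Approximate this vector within $1/M$ by a finite mixture. ∎

The weights $w_m$ take finitely many values, so the selection of $Q_m$ raises no measurability issue.

### A.2 Proofs of Lemma 2 and Theorem 1

Let $\omega^\star$ be the final world consisting of $\theta^{1:M}$ and the actual strings. Write $\tilde u_i^m=\sqrt{\tilde p_i}$ for the private prediction in episode $m$. The vectors $u_i^m,f_i^m,\tilde u_i^m$ are determined before the thresholds $U$ of that episode are drawn.

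Call $(m,i)$ an *exception* if $\Lambda(\tilde u_i^m-f_i^m,U_i)\ne\Lambda(u_i^m-f_i^m,U_i)$, and let $X$ be the number of exceptions. Since $(1-2n\beta)^{NM}\ge3/4$,
$$W:=-\log w_{M+1}(\omega^\star)\le L\log(2M|\Theta|)+1+kX. \tag{2}$$
Put $Y=\mathbb EW+M\varepsilon^2$. This is finite because $X\le NM$.

**Step 1: Alarms.** Consider the public weight of the worlds in which agent $i$ has its actual string. It starts at $1$, never increases, and ends at no less than $e^{-W}$.

Suppose the agent appends $(z,+)$. A world in this set produces that label itself only if its $u_i^\omega(z)$ exceeds the median. Such worlds carry at most half the weight, and all the others are multiplied by $\beta$. The case $(z,-)$ is symmetric. Each alarm therefore multiplies the weight by at most $(1+\beta)/2<e^{-1/2}$. So agent $i$ raises at most $2W$ alarms.

By Markov's inequality, the squared median of a nonnegative variable is at most twice its second moment. Thus $\|f_i^m\|^2\le2$, and $a:=\|\tilde u_i^m-f_i^m\|^2\le3\le K$. The conditional probability of an alarm is at least $1-e^{-a/K}\ge a/(2K)$. Hence
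$$\mathbb E\sum_m\|\tilde u_i^m-f_i^m\|^2\le4KY. \tag{3}$$

**Step 2: Private predictions.** The public and private weights are split in the same proportions. Therefore
$$1\ge w_{i,M+1}(\omega^\star)=e^{-W}\prod_m\frac{p_i^{\theta^m}(\pi^m)(z_i^m)}{\tilde p_i(z_i^m)}. \tag{4}$$
The KL condition ensures that all these probabilities are almost surely positive. Taking logarithms and expectations gives $\mathbb E\sum_m\mathrm{KL}(p_i^{G^m}(\pi^m)\|\tilde p_i)\le Y$. Now use $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p')$ and the triangle inequality:
$$\mathbb E\sum_m\|\tilde u_i^m-u_i^m\|^2\le2Y+2M\varepsilon^2\le4Y. \tag{5}$$

**Step 3: Exceptions.** Apply the signed threshold test in one coordinate to two numbers $x$ and $\tilde x$. The results differ with probability at most
$$\frac{\big|\,x|x|-\tilde x|\tilde x|\,\big|}{K}\le\frac{2|\tilde x|\,|x-\tilde x|+|x-\tilde x|^2}{K}. \tag{6}$$
An exception requires a difference in some coordinate. Sum (6) over coordinates, episodes and agents. By Cauchy–Schwarz, (3) and (5),
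$$\mathbb EX\le\frac NK\Big(2\sqrt{4KY\cdot4Y}+4Y\Big)\le\frac{12NY}{\sqrt K}=\frac{Y}{2k}.$$

**Step 4: Closing the bound.** Substituting into (2) gives
$$Y\le2\big(L\log(2M|\Theta|)+1+M\varepsilon^2\big).$$
By (3) and (5), $\mathbb E\sum_m\|u_i^m-f_i^m\|^2\le8KY+8Y\le16KY$. This proves Lemma 2.

The model $\theta^m$ and the actual strings are fixed before $\sigma$ is drawn, so (1) applies to them. Sum (1) over episodes, apply Lemma 2 to each agent, and use $\ell^{G^m}\le\ell^{\theta^m}+\varepsilon$. This proves Theorem 1. ∎

### A.3 Proof of Corollary 1

Let $\Theta$ be an $\varepsilon/2$-net. Keep $\theta^m=\theta^{m-1}$ as long as it is within $\varepsilon$ of $G^m$, and otherwise choose a net point within $\varepsilon/2$. Each change uses variation at least $\varepsilon/2$. The environment is therefore $(1+2\Delta/\varepsilon,\varepsilon)$-trackable.

Take $\varepsilon=\max\{(D\Delta/M)^{1/3},1/M\}$ and $E=D+(D\Delta)^{2/3}M^{1/3}$. Theorem 1 gives $\widetilde O(cM/\gamma+M\varepsilon+\gamma N^3E)$. Choose $\gamma=\sqrt{cM/(N^3E)}$. If $\varepsilon>1$ or $\gamma<3$, the claimed bound is $\Omega(M)$ and holds trivially.

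For $L$ segments, use the same argument with $\varepsilon=1/M$ and $E=DL$. ∎

### A.4 Proof of Proposition 1

Let $\iota=\log(5NM|\Theta|)$. For an adapted sequence $Z_t\in[0,1]$ with conditional means $\bar Z_t$, each of
$$\textstyle\sum Z_t\le2\sum\bar Z_t+\iota,\qquad \sum\bar Z_t\le2\sum Z_t+2\iota \tag{7}$$
fails with probability at most $e^{-\iota}$. This follows from $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

Fix $\theta$ and repeat Appendix A.2 pathwise, with $Y=W+\iota$.

- Applying (7) to the alarms gives $\sum_m\|\tilde u_i^m-f_i^m\|^2\le8KY$.
- The product over episodes of $\sqrt{\tilde p_i(z_i^m)/p_i^\theta(\pi^m)(z_i^m)}\;e^{\|\tilde u_i^m-u_i^m\|^2/2}$ is a supermartingale. With (4), this gives $\sum_m\|\tilde u_i^m-u_i^m\|^2\le W+2\iota\le2Y$, except with probability $e^{-\iota}$.
- Applying (6) and (7) to the exceptions gives $X\le17NY/\sqrt K+\iota$.

Thus $kX\le\frac{17}{24}Y+k\iota$, and (2) gives $Y=O(k\iota)$.

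Finally, apply (7) to the losses and to each sequence $\|u_i^m-f_i^m\|^2/3$, taking conditional means over the draw of the table. By (1), the total loss is at most $2M\,\mathsf{dec}_\gamma+O(\gamma NKk\iota)$.

We used $3N+2$ events, so the failure probability is at most $1/(M|\Theta|)$. Sum over $\theta$ and average over the seed. Some seed has failure probability at most $1/M$ for every $\theta$, and failure then adds at most $1$ to the expected regret. ∎

## Appendix B. Proof of Theorem 2

Include all of the algorithm's randomness in the seed, and fix an information structure. Give every type of agent $i$ its own copy of that agent's algorithm. In episode $m$, the decisions of all copies form a table $\sigma^m$. Feed the copy of type $v_i$ an independent draw from
$$\bar p_i^m=\mathbb E[\,p_i^\theta(\sigma^m(v))\mid v_i\,],$$
where the expectation is over the information structure with the table held fixed. Let $\mathbb Q$ be the law of this simulation. It does not depend on any realized world.

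Fix a world $\omega=(\theta,v)$ of positive probability. Let $\mathbb P^\omega$ be the same process, except that the $N$ copies belonging to $\omega$ are fed from $p_i^\theta(\sigma^m(v))$. By conditional independence, these copies form a true run of the algorithm on $\theta$. So the total loss $X_\omega=\sum_m\ell^\theta(\sigma^m(v))$ has mean at most $R$ under $\mathbb P^\omega$. Also $\mathbb P^\omega\ll\mathbb Q$.

Let $Z_m^2$ be the likelihood ratio after $m$ episodes, with $Z_m\ge0$. Put $d_{i,m}=\|\sqrt{p_i^\theta(\sigma^m(v))}-\sqrt{\bar p_i^m}\|^2$ and $I_\omega=\mathbb E_{\mathbb Q}\sum_{m,i}d_{i,m}$. Under $\mathbb Q$, the conditional mean of $Z_m$ is
$$Z_{m-1}\prod_i(1-d_{i,m}/2)\ge Z_{m-1}\Big(1-\tfrac12\sum_id_{i,m}\Big).$$

Let $\tau$ be the first $m$ with $|Z_m-1|>1/2$, or $M$ if there is none. Then $1-\mathbb E_{\mathbb Q}Z_\tau\le\frac34I_\omega$. Since $\mathbb E_{\mathbb Q}Z_\tau^2=1$, we get $\mathbb E_{\mathbb Q}(Z_\tau-1)^2\le\frac32I_\omega$, and so
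$$\mathbb Q(|Z_\tau-1|>1/2)\le6I_\omega .$$
Outside this event, $4Z_M^2\ge1$. Hence $\mathbb E_{\mathbb Q}X_\omega\le4R+6MI_\omega$.

For a nonnegative random variable $u$ with $s=\sqrt{\mathbb Eu^2}$, we have $\mathbb E(u-s)^2=2s(s-\mathbb Eu)\le2\operatorname{Var}u$. So the average of $\sum_id_{i,m}$ over worlds is at most $2\,\mathrm{Info}(\sigma^m)$. Averaging the previous bound over worlds gives
$$\mathbb E_{\mathbb Q}\sum_m\big[\mathbb E\,\ell(\sigma^m)-12M\,\mathrm{Info}(\sigma^m)\big]\le4R .$$
Some table therefore makes the bracket at most $4R/M$. ∎

## Appendix C. Proofs for Section 6

For Bernoulli laws with means $b,b'\in[\frac14,\frac34]$, the squared distance between their square roots is at least $(b-b')^2$. Their KL divergence is at most $\frac{16}3(b-b')^2$. So the observation laws $p,p'$ corresponding to mean vectors $\mu,\mu'$ satisfy
$$\|\mu-\mu'\|^2\le4J\|\sqrt p-\sqrt{p'}\|^2,\qquad \mathrm{KL}(p\|p')\le\tfrac43\|\mu-\mu'\|_\infty^2. \tag{8}$$
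In particular, teams at distance at most $\varepsilon$ are $\varepsilon$-close.

### C.1 Proof of Lemma 3

Let $r=\lceil Cd\log(2dB\gamma)\rceil$ for a large absolute constant $C$, and let $\rho=1/(32J\sqrt r)$. Start with all models as candidates.

In each iteration, choose the candidate $\theta'$ with the largest $V^{\theta',\star}$, and put $\pi=\pi^{\theta'}$. For $g=1,\frac12,\dots$, do the following.

1. If $g<\lambda$, output $\pi$. Otherwise query $(\pi,g)$ and receive $\hat\mu$.
2. If $V^{\theta',\star}-\hat\mu_0\ge g/4$, remove every candidate $\theta''$ with $|b_{\theta''}(\pi,\hat\mu)|>J\rho g$, and start a new iteration.

Suppose the answers are valid for $\theta$. Then $\theta$ is never removed, so $\ell^\theta(\pi)\le V^{\theta',\star}-V^\theta(\pi)$. If the test in step 2 is not triggered at level $g$, this is at most $g/4+\rho g\le g/2$. The requirements on queries and on the output follow.

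Suppose that $r$ iterations end in step 2, with models $\theta_j$, decisions $\pi_j$ and levels $g_j$. Put $x_j=X^\theta(\pi_j)/g_j$ and $y_j=Y^\theta(\theta_j)$. Then
$$\|x_j\|\le\gamma,\qquad\langle x_j,y_j\rangle\ge\tfrac18,\qquad|\langle x_l,y_j\rangle|\le2J\rho\quad(l<j).$$
Let $\Sigma_j=(16B)^{-2}I+\sum_{l<j}x_lx_l^\top$. Then $y_j^\top\Sigma_jy_j\le1/128$, so $x_j^\top\Sigma_j^{-1}x_j\ge2$ by Cauchy–Schwarz. The determinant at least triples in each iteration, which gives
$$3^r\le(1+256B^2r\gamma^2)^d .$$
This is false for our $r$. Thus $q=r\lceil1+\log_2\gamma\rceil$ queries suffice. ∎

### C.2 Repairing Miscoordination

Fix an information structure, and put $\Gamma=\gamma/(4J)$ and $\kappa=\log\gamma\ge1$. For a table $\tau$, let $\mu(\tau)$ and $V(\tau)$ be its random mean vector and value. Define
$$\mathrm{err}(\tau)=\max_i\|\mu(\tau)-\mathbb E[\mu(\tau)\mid v_i]\|_\infty .$$
A variance is half the mean squared distance between two independent copies. So (8) gives $\mathbb E\,\mathrm{err}(\tau)^2\le4J\,\mathrm{Info}(\tau)$.

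If some table has $\mathbb E\ell(\tau)\le\gamma\,\mathrm{Info}(\tau)$, this structure contributes at most $0$ to the coefficient. We may therefore assume that
$$\mathbb E\,\mathrm{err}(\tau)^2\le\mathbb E\,\ell(\tau)/\Gamma\qquad\text{for every table }\tau. \tag{9}$$

Let $\sigma$ minimize the expected loss, and put $\bar\ell=\mathbb E\ell(\sigma)$. It suffices to bound $\bar\ell$. Define the *shortfall* $s_\tau=V(\sigma)-V(\tau)$, and for $g>0$ let
$$\zeta(g)=\frac{64\kappa(\bar\ell+g)}{\Gamma g^2}.$$

**Lemma 4 (Repair).** Assume (9) and $\zeta=\zeta(g)\le1$. For every table $\sigma'$ there is a table $\tau$ with
$$\mathbb E(s_\tau)_+\le8g,\qquad \mathbb E\big[(2g-s_{\sigma'})_+\,\mathbb 1\{\tau(v)\ne\sigma'(v)\}\big]\le\zeta g .$$

In words, $\tau$ falls little below $\sigma$, and it follows $\sigma'$ in almost all worlds where $\sigma'$ is competitive.

*Proof.* Start from $\tau=\sigma'$. We will *revert* types, changing their decisions permanently to those of $\sigma$. Let $\bar s=\mathbb E(s_\tau)_+$, and stop as soon as $\bar s\le8g$.

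Otherwise $\int_{4g}^1\mathbb P(s_\tau\ge t)\,dt>\bar s/2$. The condition $\zeta\le1$ implies $g\ge1/\gamma$, so $\int_{4g}^1dt/t\le\kappa$. There is therefore a $t\ge4g$ such that $\alpha=\mathbb P(s_\tau\ge t)$ satisfies $\bar s\le2\kappa t\alpha$.

Let $\xi=\max_i|s_\tau-\mathbb E[s_\tau\mid v_i]|$, so that $\xi\le\mathrm{err}(\sigma)+\mathrm{err}(\tau)$. We have $\mathbb E\ell(\tau)\le\bar\ell+\bar s$ and $\bar s\ge g$. By (9),
$$\mathbb E\xi^2\le\frac{4(\bar\ell+\bar s)}{\Gamma}\le\frac{4\bar s(\bar\ell+g)}{\Gamma g}\le\frac{\zeta g t\alpha}{8}. \tag{10}$$
Revert every type with $\mathbb E[s_\tau\mid v_i]\ge3t/4$, and repeat. In the two estimates below, $\tau$ is the table before this step.

*Progress.* Consider a world with $s_\tau\ge t$ and $\xi\le t/4$. After the step, all its types are reverted. This was not so before, because $s_\tau>0$. By (10), $\mathbb P(\xi>t/4)\le2\zeta g\alpha/t\le\alpha/2$. The probability of the fully reverted worlds thus grows by at least $\alpha/2$. There are finitely many types, so the process stops, and the values of $\alpha$ over all steps sum to at most $2$.

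*Damage.* Consider a world with $s_{\sigma'}<2g$ in which no type was reverted before this step and some type is reverted now. There $s_\tau=s_{\sigma'}$, so
$$\xi\ge3t/4-s_{\sigma'}\ge t/4+(2g-s_{\sigma'}).$$
Hence $2g-s_{\sigma'}\le4\xi^2/t$. By (10), these worlds contribute at most $\zeta g\alpha/2$ to the second expectation in the lemma. Summing over the steps gives $\zeta g$. ∎

The lemma has two consequences, valid for every table $\sigma'$ whenever $\zeta(g)\le1$.

**(a) No table often beats $\sigma$.** Optimality of $\sigma$ gives $\mathbb Es_\tau\ge0$, so $\mathbb E(-s_\tau)_+\le8g$. The worlds where $\tau$ and $\sigma'$ differ add at most $\zeta g\le g$. Therefore
$$\mathbb E\big(V(\sigma')-V(\sigma)\big)_+\le9g. \tag{11}$$

**(b) Good decisions are predictable.** Put $\hat\mu_i=\mathbb E[\mu(\tau)\mid v_i]$, a function of agent $i$'s type. For $\eta\in(0,1]$,
$$\mathbb P\Big(\ell(\sigma')\le g\ \text{ and }\ \max_i\|\hat\mu_i-\mu(\sigma')\|_\infty>\eta g\Big)\le\frac{2\zeta(g)}{\eta^2}. \tag{12}$$
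Indeed, $\ell(\sigma')\le g$ implies $2g-s_{\sigma'}\ge g$. So the probability that $\ell(\sigma')\le g$ and the two tables differ is at most $\zeta$. By (9), $\mathbb P(\mathrm{err}(\tau)>\eta g)\le(\bar\ell+8g)/(\Gamma\eta^2g^2)\le\zeta/\eta^2$.

### C.3 Proof of Proposition 2

Suppose, for a contradiction, that
$$\bar\ell>10^7\,\frac{q^3J^2\kappa^3}{\rho^2\Gamma}. \tag{13}$$
We construct a table that violates (11).

The integration argument in Lemma 4 gives a $\lambda\in[\bar\ell/2,1]$ such that $\alpha=\mathbb P(\ell(\sigma)\ge\lambda)$ satisfies $\lambda\alpha\ge\bar\ell/(2\kappa)$. By (13), $\lambda/2\ge1/\gamma$. Take a solver for accuracy $\lambda/2$. Extend it so that, on any answers, it makes exactly $q$ queries at permitted levels and then outputs a decision. Queries at level $1$ serve as padding.

Draw independent uniform shifts $o_1,\dots,o_q\in[0,1)$. If query $j$ has level $g$, round each coordinate of its answer to the nearest point of $\rho g(\mathbb Z+o_j)$. Put $\eta=\rho/(8qJ)$.

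*The ideal run.* In a fixed world, answer each query with the rounded true mean. These answers are valid, so the output has loss at most $\lambda/2$. Query $j$ depends only on earlier shifts. Thus the probability that some coordinate of some queried mean lies within $\eta g$ of a rounding boundary is at most $2qJ\eta/\rho=1/4$. Call this a *rounding failure*.

*The simulated run.* Fix the shifts, and give every type its own copy of the solver. At step $j$, let $\sigma^j$ assign to each type its own component of the decision that its copy queries. For every permitted level $g$, apply (b) to $\sigma^j$. Each type answers its copy with its rounded prediction $\hat\mu_i$ for the level that the copy requested. The outputs of the copies define a table $\sigma'$ in the same way.

Every permitted level has $g\ge\lambda/2\ge\bar\ell/4$. Since the levels are dyadic,
$$\sum_g\zeta(g)\le\sum_g\frac{320\kappa}{\Gamma g}\le\frac{1280\kappa}{\Gamma\lambda}\le\frac{2560\kappa^2\alpha}{\Gamma\bar\ell}.$$
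By (13), each $\zeta(g)\le1$, so (b) does apply. Call it a *prediction failure* if the event in (12) occurs for some $j$ and $g$. By (13) again, its probability is at most $2q\eta^{-2}\sum_g\zeta(g)\le\alpha/4$.

*Comparison.* In a world with neither failure, all $N$ copies follow the ideal run. To see this, suppose they do so before step $j$. They then issue the same query $(\pi,g)$, so $\sigma^j(v)=\pi$ and $\ell^\theta(\pi)\le g$. Every prediction is therefore within $\eta g$ of $\mu^\theta(\pi)$, and it rounds to the ideal answer.

Over the shifts and the world, the probability that $\ell(\sigma)\ge\lambda$ and neither failure occurs is at least $3\alpha/4-\alpha/4$. On this event, $V(\sigma')-V(\sigma)\ge\lambda/2$. For some value of the shifts, therefore,
$$\mathbb E\big(V(\sigma')-V(\sigma)\big)_+\ge\frac{\lambda\alpha}{4}\ge\frac{\bar\ell}{8\kappa}.$$

Now take $g=\bar\ell/(100\kappa)$. By (13), $\zeta(g)\le1.28\cdot10^6\kappa^3/(\Gamma\bar\ell)\le1$. So (11) bounds the same expectation by $9\bar\ell/(100\kappa)$, a contradiction. Hence (13) fails, and substituting $\Gamma=\gamma/(4J)$ proves the proposition. ∎

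### C.4 Proof of Theorem 4

Lemma 3 and Proposition 2 give $\mathsf{dec}_\gamma=\widetilde O(d^4J^5/\gamma)$.

In a Markov team, let $y_{i,0}$ be agent $i$'s return divided by $H$, and let $y_{i,(h,s)}=\mathbb 1[s_h=s]$. Let $Q_h^{\theta'}$ and $V_h^{\theta'}$ be the unnormalized optimal value functions of $\theta'$, and let $\pi^{\theta'}$ be greedy for them. Since the state is common, $\pi^{\theta'}\in\Pi$. Define
$$b_{\theta'}(\pi,\mu)=V^{\theta',\star}-\mu_0-\frac1H\sum_{h,s}\mu_{h,s}\big(V_h^{\theta'}(s)-Q_h^{\theta'}(s,\pi_h(s))\big).$$
This test is $1$-Lipschitz for the $\ell_1$ norm, and the sum vanishes at $\pi=\pi^{\theta'}$. By telescoping,
$$b_{\theta'}(\pi,\mu^\theta(\pi))=\frac1H\sum_{h,s,a}\mathbb P^{\theta,\pi}(s_h=s,a_h=a)\,\big(Q_h^{\theta'}-r_h^\theta-P_h^\theta V_{h+1}^{\theta'}\big)(s,a).$$
Take $X^\theta(\pi)$ to be the occupancy vector divided by $H$, and $Y^\theta(\theta')$ to be the vector of Bellman errors. Then Definition 2 holds with $d=HSA^N$ and $B=H\sqrt d$.

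Couple the trajectories of two teams step by step under the same policy. This shows that each coordinate of $\mu$ changes by at most
$$\sum_h\Big(\max_{s,a}|r_h-r_h'|+\max_{s,a}\|P_h-P_h'\|_1\Big).$$
So the total variation in $\mathrm{dist}$ is at most $2\Delta$. Discretizing rewards and kernels gives dimension $D=\widetilde O(HS^2A^N)$. Apply Corollary 1 and multiply by $H$. ∎

## Appendix D. Proof of Proposition 3

Fix an information structure. Given a table, let $r$ be the random vector of player $i$'s mean rewards, one for each of its actions, against the other players' strategies. Put $\hat r=\mathbb E[r\mid v_i]$.

The mixed strategy maximizing $\langle x,\hat r\rangle+\gamma^{-1}\sum_a\log x_a$ is unique and continuous in $\hat r$. By Brouwer's theorem, there is a table in which every type plays this maximizer. The first-order condition is
$$\hat r_a+\frac1{\gamma x_a}=\langle x,\hat r\rangle+\frac A\gamma\qquad\text{for every }a.$$
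Since $(r_a-\hat r_a)-1/(\gamma x_a)\le\gamma x_a(r_a-\hat r_a)^2/4$, we obtain
$$\max_ar_a-\langle x,r\rangle\le\frac A\gamma+\frac\gamma4\sum_ax_a(r_a-\hat r_a)^2+\langle x,\hat r-r\rangle .$$

The last term has mean zero, because $x$ is a function of $v_i$. By the Bernoulli inequality used for (8), the mean of the middle term is at most $\gamma$ times player $i$'s summand in $\mathrm{Info}$. The Nash gap is at most the sum of the players' gaps, so $\mathsf{dec}_\gamma\le NA/\gamma$.

The Bernoulli KL bound also shows that games at distance at most $\varepsilon$ are $\varepsilon$-close. Corollary 1 with $c=NA$ completes the proof. ∎
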